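# A Short Proof of the Super Robustness of $L^p$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao showed that $L^p$ estimation with $p<1$ can return the exact transformation even when most observations are wrong. We derive his recovery theorems from one elementary fact: the increments of $x^p$ decrease. The results are: (1) For every $p<1$ and every nonconstant distribution of error sizes, a minority of exact observations determines a translation, with probability tending to one. For a continuous distribution and small $p$, any fixed positive fraction is enough. (2) For a given experiment and a compact family of transformations, the $L^p$ estimate approaches the perfect estimations as $p\to0$. (3) Under a local two-sided Lipschitz condition, it is perfect for all small $p$. (4) Statement (2) also holds for other losses that tend to the $L^0$ loss.

## 1. Parameter Estimation Problem

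An unknown transformation $T$ between Euclidean spaces is to be recovered from pairs $(I_i,O_i)$, $i=1,\dots,N$. Some of the pairs obey $O_i=T(I_i)$, and the others are corrupted. For $0<p<1$, put

$$r_i(T)=|O_i-T(I_i)|,\qquad D_p(T)=\sum_{i=1}^N r_i(T)^p. \tag{1}$$

Our terminology follows Gao [1].

**Experiment** The list of $N$ pairs.

**$L^p$ estimate** A global minimizer of $D_p$ over the admissible transformations.

**Exact and noise observations** The $n\ge1$ pairs that the ideal transformation $T_b$ fits exactly, and the remaining $M=N-n$ pairs. The residuals of the latter under $T_b$ are the *error sizes* $d_1,\dots,d_M>0$.

**Strict robustness** Exact recovery of $T_b$ when $n\ge M$, whatever the noise.

**Strict super robustness** Exact recovery of $T_b$ with $n<M$.

The main results of [1] are strict super robustness for translations under random noise (Theorems 2 and 3 there, also in [2]), and recovery for general groups when $p$ is small (Theorems 5–8 there). The first is argued through order statistics and a case analysis of two partial sums. The second is argued through subsequences and a local study of derivatives. We give precise statements and short proofs of both.

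For linear constraints, the agreement of $L^p$ and $L^0$ minimization at small $p$ is proved in [3, 4]. Recovery of a subspace among a majority of spherically symmetric outliers is proved in [5]. We use none of these results.

Our tool is the following. For $t\ge0$, the function $(x+t)^p-x^p$ is nonincreasing in $x\ge0$, by concavity. Therefore

$$0\le r\le s+t\ \text{ and }\ s\ge h\ge0\quad\Longrightarrow\quad r^p-s^p\le(h+t)^p-h^p. \tag{2}$$

This monotonicity and the reduction to error sizes in Section 2 already appear in [1]. The simplification comes from applying (2) with a single cutoff $h$, after which only a count is left to control.

## 2. Strict Robustness on Translation

Let $T(I)=I+a_T$ be a translation other than $T_b$, and put $t=|a_T-a_{T_b}|>0$. Under $T$, each exact observation has residual $t$. By the triangle inequality, the $i$-th noise observation has a residual $s_i$ with

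$$d_i\le s_i+t,\qquad s_i\ge|d_i-t|.$$

Fix $\delta\in(0,1)$. Let $K(t)$ be the number of $d_i$ in the window $W_t=\big((1-\delta)t,(1+\delta)t\big)$, and put

$$\varphi_p=(1+\delta)^p-\delta^p.$$

Then $0<\varphi_p<1$ for every $p\in(0,1)$, and $\varphi_p\to0$ as $p\to0$.

For $d_i\in W_t$, (2) with $h=0$ gives $d_i^p-s_i^p\le t^p$. For $d_i\notin W_t$ we have $s_i\ge\delta t$, so (2) with $h=\delta t$ gives $d_i^p-s_i^p\le\varphi_pt^p$. Adding over all observations,

$$D_p(T)-D_p(T_b)\ge t^p\big[\,n-\varphi_pM-(1-\varphi_p)K(t)\,\big]. \tag{3}$$

The trivial bound $K(t)\le M$ gives Theorem 1 of [1].

**Theorem 1:** If $n\ge M$, then $T_b$ is an $L^p$ estimate among translations. If $n>M$, it is the only one.

## 3. Strict Super Robustness on Translation

### 3.1 Arbitrary Distribution of the Error Sizes

Let the $d_i$ be independent, with a common distribution function $F$ on $(0,\infty)$. Let $\alpha$ be the largest probability of a single point, and assume $\alpha<1$. In [1], $F$ has a density, so $\alpha=0$. Fix $\kappa\in(\alpha,1)$. By (3), it is enough to show that no window holds more than $\kappa M$ of the $d_i$. We cut the line at quantiles, as in the textbook proof of the Glivenko–Cantelli theorem.

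Choose an integer $m$ with $\alpha+2/m<\kappa$. Let $q_1<\dots<q_l$ be the distinct values of $\min\{x:F(x)\ge j/m\}$ for $1\le j<m$. They are positive and finite. Put $q_0=0$ and $q_{l+1}=\infty$. Each open gap $(q_j,q_{j+1})$ has probability at most $1/m$. So each of the intervals

$$J_j=(q_{j-1},q_{j+1}),\qquad 1\le j\le l,$$

has probability at most $\alpha+2/m<\kappa$. By the law of large numbers, with probability tending to one, each of these finitely many intervals holds at most $\kappa M$ of the $d_i$.

Now take $\delta$ so small that $(1+\delta)/(1-\delta)\le q_{j+1}/q_j$ for $1\le j<l$. Every window then contains at most one $q_j$, and so lies inside one of the intervals $J_j$. Hence $K(t)\le\kappa M$ for all $t>0$ at once, and (3) becomes

$$D_p(T)-D_p(T_b)\ge t^p\,(n-\theta_pM),\qquad \theta_p=\kappa+(1-\kappa)\varphi_p. \tag{4}$$

Here $\theta_p<1$ for every $p<1$, and $\theta_p\to\kappa$ as $p\to0$. This proves the main theorem, which contains Theorems 2 and 3 of [1].

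**Theorem 2:** Let the error sizes be independent and identically distributed, with largest point mass $\alpha<1$, and let $\kappa\in(\alpha,1)$. There are numbers $\theta_p<1$, $0<p<1$, depending only on $p$, $F$ and $\kappa$, with $\theta_p\to\kappa$ as $p\to0$, for which the following holds with probability tending to one as $M\to\infty$:

> For every $p\in(0,1)$ and every $n>\theta_pM$, the translation $T_b$ is the unique $L^p$ estimate, whatever the directions of the errors.

In particular, the estimator is strict super robust for each given $p<1$. If $F$ is continuous and $\beta>0$, then $n\ge\beta M$ suffices for all $p$ below a bound that depends only on $F$ and $\beta$.

Three remarks complete the picture.

- The failure probability is at most $m\exp\big(-2M(\kappa-\alpha-2/m)^2\big)$. This follows from Hoeffding's inequality [6], by which a binomial count of $M$ trials exceeds its mean by $\eta M$ with probability at most $e^{-2M\eta^2}$.
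- Multiplying all errors by a common factor leaves $\max_tK(t)$ unchanged. The conclusion therefore persists as the noise is sent to infinity in this way.
- The assumption $\alpha<1$ is necessary. If the error size is constant, all errors may be the same vector, and then the noise wins whenever $M>n$.

### 3.2 Numerical Thresholds for the Uniform Distribution

Theorem 2 already covers uniform error sizes. This subsection serves only to recover the constant and the numerical table that [1] gives for them, and nothing else depends on it.

Let the $d_i$ be uniform on $(0,1)$, and put $g(u)=u^p-|u-1|^p$. Since $s_i\ge|d_i-t|$, recovery holds if $n>\sum_i g(d_i/t)$ for all $t>0$. The function $g$ rises from $-1$ to $1$ and then falls to $0$, so its total variation is $3$. If the empirical distribution function is uniformly within $\eta$ of $F$, integration by parts gives

$$\frac1M\sum_i g(d_i/t)\le\int_0^1g(x/t)\,dx+3\eta.$$

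For $t\ge1$ the integral is at most $0$, because $|x-t|\ge1-x$. For $t<1$ it equals

$$\frac{1-(1-t)^{p+1}-t^{p+1}}{(p+1)t^p}\le t^{1-p}-\frac{t}{p+1}\le p(1-p^2)^{(1-p)/p}.$$

The first step is Bernoulli's inequality, and the second is maximization at $t^p=1-p^2$, as in [1]. By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [7], the uniform distance between the empirical and true distribution functions exceeds $\eta$ with probability at most $2e^{-2M\eta^2}$.

**Theorem 3:** For uniform error sizes and $\eta>0$, with probability at least $1-2e^{-2M\eta^2}$, the translation $T_b$ is the unique $L^p$ estimate whenever $n/M>p(1-p^2)^{(1-p)/p}+3\eta$.

| $p$ | 0.50 | 0.45 | 0.40 | 0.35 | 0.30 | 0.25 | 0.20 | 0.15 | 0.10 | 0.05 |
|---|---|---|---|---|---|---|---|---|---|---|
| Theorem 3 | 0.57 | 0.53 | 0.50 | 0.47 | 0.43 | 0.40 | 0.36 | 0.32 | 0.28 | 0.24 |
| [1] | 0.60 | 0.57 | 0.54 | 0.51 | 0.48 | 0.44 | 0.41 | 0.38 | 0.34 | 0.30 |

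**Table 1.** Sufficient ratios $n/M$ for $M=1000$ at confidence $99.9\%$, with $\eta=0.062$.

## 4. Super Robustness on General Transformation Groups

Now fix an experiment. As in [1], the admissible transformations form a compact set $\Theta$, with distance $|T-T'|$, and each $T(I_i)$ depends continuously on $T$.

### 4.1 $L^0$ Estimation

Let $POS(T)=\{i:r_i(T)=0\}$. In this section $n=\max_T|POS(T)|\ge1$ and $M=N-n$. A transformation that attains this maximum is a *perfect estimation*. These are exactly the minimizers of the number of nonzero residuals. If the ideal transformation fits more observations than any other, it is the only perfect estimation, however small $n/N$ may be.

Sort the residuals of $T$ as $\rho_1(T)\le\dots\le\rho_N(T)$. Each $\rho_j$ is continuous, and

$$T\text{ is perfect}\iff\rho_n(T)=0.$$

For $\varepsilon>0$, let $\Theta_\varepsilon$ be the set of $T$ at distance at least $\varepsilon$ from every perfect estimation. It is compact, so $\rho_n\ge\gamma_\varepsilon$ on it for some $\gamma_\varepsilon>0$.

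### 4.2 $L^p$ Estimation

Let $T_b$ be any perfect estimation, and put

$$\Delta=\Delta(T,T_b)=\max_i|T(I_i)-T_b(I_i)|.$$

Then $r_i(T_b)\le r_i(T)+\Delta$ for all $i$. Sorting preserves coordinatewise inequalities, so $\rho_j(T_b)\le\rho_j(T)+\Delta$ for all $j$.

Suppose that $h=\rho_n(T)>0$, and compare the two costs rank by rank. The first $n$ ranks cost nothing under $T_b$ and at least $h^p$ under $T$. Each of the other $M$ ranks has $\rho_j(T)\ge h$. By (2), $T$ saves at most $(h+\Delta)^p-h^p\le ph^{p-1}\Delta$ on such a rank. Hence

$$D_p(T)-D_p(T_b)\ge h^{p-1}(h-Mp\Delta).$$

It follows that every $L^p$ estimate $T$ satisfies

$$\rho_n(T)\le Mp\,\Delta(T,T_b)\qquad\text{for every perfect }T_b. \tag{5}$$

Since $\Delta$ is bounded on $\Theta\times\Theta$, the right side is below $\gamma_\varepsilon$ for small $p$. This gives Theorem 5 of [1].

**Theorem 4:** For every $\varepsilon>0$ and all sufficiently small $p$, every $L^p$ estimate lies within $\varepsilon$ of a perfect estimation.

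Exact recovery also follows from (5). Assume that each perfect $T_b$ has constants $c,C>0$ such that, for $T$ near $T_b$,

$$\Delta(T,T_b)\le C|T-T_b|,\qquad \max_{i\in POS(T_b)}r_i(T)\ge c|T-T_b|. \tag{6}$$

We claim that there is a constant $\Lambda$ such that every $T\in\Theta$ has a perfect $T_b$ with

$$\Delta(T,T_b)\le\Lambda\,\rho_n(T). \tag{7}$$

By compactness, it suffices to find such a constant near each point of $\Theta$. Near a point that is not perfect, $\rho_n$ is bounded away from zero and $\Delta$ is bounded. Near a perfect point $T_b$, the $n$ smallest residuals are those indexed by $POS(T_b)$, by continuity. There (6) gives (7) with the constant $C/c$.

By (5) and (7), an $L^p$ estimate satisfies $\rho_n(T)\le Mp\Lambda\,\rho_n(T)$. So $\rho_n(T)=0$ as soon as $Mp\Lambda<1$. This last step is the familiar passage from an error bound to an exact penalty [8].

**Theorem 5:** Under (6), for all sufficiently small $p$, every $L^p$ estimate is a perfect estimation.

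This contains Theorems 6 and 7 of [1]. Theorem 7 there assumes

$$C_1(I)|T-T'|\le|T(I)-T'(I)|\le C_2(I)|T-T'|$$

for nearby $T,T'$, with positive constants, and this implies (6). Theorem 6 there is the case of equality. If its constant vanishes on all of $POS(T_b)$ for some perfect $T_b$, then every $T$ is perfect and there is nothing to prove. Otherwise (6) holds.

Condition (6) always holds for translations. It also holds in the following cases, where the requirement concerns the inputs indexed by $POS(T_b)$:

- uniform scalings and plane rotations, if one of these inputs is nonzero;
- coordinatewise scalings, if each coordinate is nonzero in one of them;
- linear maps, including rotations in any dimension, if they span the input space.

### 4.3 More General Estimators

Replace $x^p$ by a loss $d_P(x)\ge0$ with the two properties required in [1]. As $P\to P_0$:

1. $d_P(0)\to0$, and $d_P(x)\to1$ for each $x>0$.
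2. For each $A\in(0,1)$, the set $\{x:d_P(x)<A\}$ is eventually contained in any given neighborhood of $0$.

Take $A$ with $M/(M+1)<A<1$. Every $T\in\Theta_\varepsilon$ has $M+1$ residuals of size at least $\gamma_\varepsilon$. For $P$ near $P_0$, all these $T$ therefore have total loss at least $(M+1)A>M$. The total loss of a fixed perfect estimation tends to $M$. This gives Theorem 8 of [1].

**Theorem 6:** For every $\varepsilon>0$ and all $P$ sufficiently close to $P_0$, every minimizer of $\sum_id_P(r_i(T))$ lies within $\varepsilon$ of a perfect estimation.

## 5. Conclusions

The $L^p$ recovery theorems of [1] follow from (2) with two choices of cutoff. (1) For translations, the cutoff is a fixed fraction of the displacement. What remains is the law of large numbers for finitely many intervals, which replaces the order statistics and the case analysis. (2) For general transformations, the cutoff is the $n$-th smallest residual. The resulting inequality (5) gives both approximate and exact recovery, and replaces the subsequence argument and the local derivative analysis.

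These results concern global minimizers. The search algorithms proposed in Sections 5 and 6 of [1] are a separate matter and are not treated here.

## References

[1] Q. Gao, The preliminary results on super robustness, arXiv preprint, August 2012.

[2] Q. Gao, The robustness and super-robustness of $L^p$ estimation, when $p<1$, arXiv:1206.5057, 2012.

[3] G. M. Fung and O. L. Mangasarian, Equivalence of minimal $\ell_0$ and $\ell_p$ norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$, *J. Optim. Theory Appl.* 151 (2011), 1–10.

[4] J. Peng, S. Yue and H. Li, NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing, arXiv:1501.02018, 2015.

[5] G. Lerman and T. Zhang, $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers, *Constr. Approx.* 40 (2014), 329–385.

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

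[7] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990), 1269–1283.

[8] Z.-Q. Luo, J.-S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.
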